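# Sharp Error Bounds for Maximum Likelihood Inference in Non-Linear Normal Models after Any Number of Adaptive Stages

Claude

*Autonomous unpublished manuscript*

**Abstract:** After a pilot study of fixed size and one large, adaptively designed stage, the maximum likelihood estimator (MLE) in a non-linear Gaussian regression is known to converge to a normal mixture. We replace this limit theorem by finite-sample bounds that hold for any number of stages, any stage sizes and any measurable adaptation rule whose designs uniformly identify the parameter. For Lipschitz plug-in rules the error of the mixture is $O(n^{-1/2})$ in total variation, uniformly over all ways of dividing the $n$ observations into stages. For general rules it is $O(L/\sqrt n)$ on convex sets and $O(L\sqrt{\ell/n})$ in total variation, where $L$ measures the randomness of the designs and $\ell\le 1+\log n$ is an effective number of stages. The studentized MLE obeys the same bounds, and all three orders are attained. For the Emax model we also determine the pilot sizes for which a single normal law achieves the rate $n^{-1/2}$.

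## 1 Introduction

We study the distribution of the MLE in a non-linear regression with Gaussian errors when the experiment is run in stages. Since an optimal design for such a model involves the unknown parameter, each stage is usually planned from the responses already observed. The stages are then dependent, and one needs to know how much this affects the final inference.

For two large stages the MLE is asymptotically normal [4, 15]. For a first stage of fixed size, Lane and Flournoy [9] found a normal mixture in the scalar case. Flournoy, May and Tommasi [7, Theorem 2] extended this to a vector parameter: if $\xi_2^*$ is the random second stage design and $\theta^\circ$ the true value, then
$$\sqrt n(\hat\theta_n-\theta^\circ)\xrightarrow{\ \mathcal D\ }\sigma M(\xi_2^*,\theta^\circ)^{-1/2}Z\qquad(n_1\text{ fixed},\ n_2\to\infty).\tag{1}$$
Lin, Flournoy and Rosenberger [11] showed, for a scalar parameter, that random norming gives a standard normal limit. For experiments with many small stages, Freise, Gaffke and Schwabe [8] proved asymptotic normality when the design is updated after every $p$ observations, $p$ being the number of parameters. Each of these limit theorems concerns one regime of stage sizes and gives no rate.

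Quantitative results are available in related settings. The expansions of Woodroofe and Coad [3, 16] apply to adaptive regression, but they hold after averaging over the parameter. Park and Yoshida [14] give expansions for batched bandits, and Niu and Ren [13] give bounded Lipschitz rates for weighted estimators in two-stage experiments. General martingale bounds [2, 12] yield at best $n^{-1/4}$ when the normalized information fluctuates by $n^{-1/2}$, as it typically does under repeated updating.

Here we prove one theorem that covers small pilots, large pilots and repeated updating, with constants that do not depend on the number or sizes of the stages. To our knowledge, these are the first sharp rates for this problem at a fixed parameter value. For two stages and an arbitrary rule, the error in (1) is $O(\sqrt{n_1/n})$ in total variation, so $n_1$ need not be fixed. For a Lipschitz plug-in rule and any number of stages, the mixture built on the pooled information has error $O(n^{-1/2})$. Without the Lipschitz property, designs that fluctuate equally little still give $n^{-1/2}$ on convex sets, but their worst total variation error has the exact order $\sqrt{(\log n)/n}$. We also prove a version of the finding, obtained by simulation in [10], that the mixture is more accurate than a normal law after a small pilot.

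Section 2 fixes the notation and Section 3 describes the experiment. Section 4 contains the bounds and their proofs. Section 5 treats the Emax model and shows that the rates are sharp. Section 6 comments on the scope of the results.

## 2 Background and Notation

The responses are
$$y_i=\eta(x_i,\theta)+\varepsilon_i,\qquad i=1,\dots,n,\tag{2}$$
where $x_i\in\mathcal X$, $\theta\in\Theta\subset\mathbb R^p$, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$. A design $\xi$ is a finitely supported probability measure on $\mathcal X$, with information matrix
$$M(\xi,\theta)=\int\nabla\eta(x,\theta)\nabla\eta(x,\theta)^Td\xi(x).$$

We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|X\|_q=(E|X|^q)^{1/q}$, and $A:B=\operatorname{tr}(AB)$. The identity matrix is $\mathbb I$, and $Z\sim N(0,\mathbb I)$ is independent of everything else. The letters $c,C$ denote positive constants that may change from line to line. For a symmetric matrix, $A\asymp r\mathbb I$ means that its eigenvalues lie in $[cr,Cr]$.

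The distances $d_{\rm TV}(X,Y)$ and $d_{\rm C}(X,Y)$ are the suprema of $|P(X\in B)-P(Y\in B)|$ over Borel sets and over convex Borel sets, respectively.

Put $\mathcal P_Af(x)=Ef(x+A^{1/2}Z)$. If $|f|\le1$ and $u(x,A)=\mathcal P_Af(x)$, then differentiating the normal density gives, for $A\asymp r\mathbb I$ and bounded $h$,
$$\partial_Au=\tfrac12\nabla^2u,\qquad|\nabla^i\partial_A^ju|\le Cr^{-i/2-j}\ \ (i,j\le2),\qquad|\nabla\mathcal P_Ah|^2\le Cr^{-1}\mathcal P_A|h|^2.\tag{3}$$

An *Itô process with drift $b$ and diffusion matrix $a$* is a continuous adapted process $X$ such that $X_t-\int^t b_s\,ds$ is a martingale with quadratic variation $\int^t a_s\,ds$.

## 3 Multi-stage adaptive design and corresponding model

There are $K\ge1$ stages, of non-random sizes $n_1,\dots,n_K$. Let $N_k=n_1+\dots+n_k$, with $N_0=0$ and $N_K=n$. The points of the first stage are fixed. Those of stage $k\ge2$ are arbitrary measurable functions of $y_1,\dots,y_{N_{k-1}}$. Let $\xi_k$ be the empirical distribution of the points used in stage $k$, and put
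$$\bar\xi_n=\sum_k\frac{n_k}n\xi_k,\qquad M_k=M(\xi_k,\theta^\circ),\qquad\bar M_n=M(\bar\xi_n,\theta^\circ).$$
We denote by $\hat\theta_{N_k}$ any measurable MLE based on the first $k$ stages.

The adaptation rule and the stage sizes enter our bounds through two numbers:
$$L=1+\max_{k\le K}\sqrt{N_{k-1}}\,\|M_k-EM_k\|_4,\qquad\ell=\sum_{k=1}^K\frac{n_k}{n-N_{k-1}}.\tag{4}$$
Thus $L$ compares the fluctuation of each design with the sampling error of the data used to choose it. Comparison with the harmonic series gives $1\le\ell\le\min(K,1+\log n)$.

### 3.1 Likelihood and information in continuous time

In this subsection and in the proofs of Section 4 we normalize so that $\sigma=1$ and $\theta^\circ=0$.

Let $t_k=N_k/n$, and identify stage $k$ with the interval $[t_{k-1},t_k)$. On this interval set $\xi(t)=\xi_k$ and $m_t=M_k$. For a unit $i$ of stage $k$, let $w_i(t)$ equal $0$ up to $t_{k-1}$, equal $1$ from $t_k$ on, and be linear in between. Then $\sum_idw_i=n\,dt$.

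We may assume that $\varepsilon_i=W_i(1)$, where the $W_i$ are independent Brownian motions run with the clocks $w_i$. Let $(\mathcal F_t)$ be their filtration. The points of stage $k$ are $\mathcal F_{t_{k-1}}$-measurable. With $g_i(\theta)=\eta(x_i,\theta)-\eta(x_i,0)$, define
$$G_t(\theta)=\frac1{\sqrt n}\sum_ig_i(\theta)W_i(t),\qquad D_t(\theta)=\frac1n\sum_ig_i(\theta)^2w_i(t),\qquad\mathcal L_t=\frac{G_t}{\sqrt n}-\frac{D_t}2.$$
Up to a term free of $\theta$, $n\mathcal L_{t_k}$ is the log-likelihood of the first $k$ stages. The normalized score and information are
$$S_t=\nabla G_t(0),\qquad I_t(\theta)=\int_0^tM(\xi(s),\theta)\,ds,\qquad I_t=I_t(0)=\tfrac12\nabla^2D_t(0).$$
In particular $I_1=\bar M_n$. If $s<t$ belong to the same stage, then $S_t-S_s$ is $N(0,I_t-I_s)$ conditionally on $\mathcal F_s$.

## 4 Asymptotic and Finite-Sample Properties

We use the following assumptions. The third is needed only where stated.

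**A1.** $\Theta$ is compact and $\theta^\circ$ is an interior point. The function $\eta$ is measurable in $x$ and three times continuously differentiable in $\theta$ on an open set $O\supset\Theta$. It is bounded on $\mathcal X\times O$, together with these derivatives.

**A2.** There is $\lambda>0$ such that, almost surely, every stage satisfies
$$\int[\eta(x,\theta)-\eta(x,\theta^\circ)]^2d\xi_k(x)\ge\lambda|\theta-\theta^\circ|^2\qquad(\theta\in\Theta).\tag{5}$$
The first stage is exempt if $n_1\le n/4$.

**A3 (Lipschitz plug-in rule).** The first stage also satisfies (5). There are a constant $\Lambda$ and a map $\zeta$ from $\Theta$ to designs such that, for all $\theta,\theta',\theta''\in\Theta$ and $k\ge2$,
$$|M(\zeta(\theta'),\theta)-M(\zeta(\theta''),\theta)|\le\Lambda|\theta'-\theta''|,$$
$$|M(\xi_k,\theta)-M(\zeta(\hat\theta_{N_{k-1}}),\theta)|\le\Lambda\Big(\frac1{N_{k-1}}-\frac1n\Big)^{1/2}.$$

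Condition (5) implies $M_k\succeq\lambda\mathbb I$. In A3, $\zeta(\theta)$ is typically the locally optimal design, and the last inequality allows for rounding. It is automatic if no rounding is needed, and it permits a rounding error $O(1/n_k)$ whenever $n_k\ge N_{k-1}^{2/3}$.

Constants may depend on $p$, $\sigma$, $\Theta$, $O$, the bounds in A1, $\operatorname{dist}(\theta^\circ,\partial\Theta)$, $\lambda$ and, under A3, $\Lambda$. They do not otherwise depend on $n$, $K$, the stage sizes or the rule.

**Theorem 1.** *Under A1 and A2, $\|\hat\theta_n-\theta^\circ\|_q\le C_qn^{-1/2}$ for every finite $q\ge1$.*

**Proof.** Using a smooth cutoff equal to one near $\Theta$, we may suppose that $O=\mathbb R^p$. Take a cube $\mathcal B\supset\Theta$ and set
$$\Gamma_t=\sup_{s\le t}\sup_{\theta\in\mathcal B}\big(|\nabla G_s(\theta)|+|\nabla^2G_s(\theta)|\big).$$
For $j=1,2$, the martingales $\nabla^jG_t(\theta)$ and $\nabla^jG_t(\theta)-\nabla^jG_t(\theta')$ have quadratic variations bounded by $C$ and $C|\theta-\theta'|^2$. The Burkholder–Davis–Gundy inequality and Kolmogorov's continuity criterion give $\|\Gamma_1\|_q\le C_q$.

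For $t\ge1/2$ we have $D_t(\theta)\ge\lambda|\theta|^2/4$ and $|G_t(\theta)|\le\Gamma_t|\theta|$ on $\Theta$. Since $\mathcal L_t(0)=0$, every maximizer $\vartheta_t$ of $\mathcal L_t$ satisfies
$$|\vartheta_t|\le8\Gamma_t/(\lambda\sqrt n).\tag{6}$$
Take $t=1$. ∎

Consider now the estimation error and its studentized form,
$$T_n=\sqrt n(\hat\theta_n-\theta^\circ),\qquad T_n^*=\sigma^{-1}M(\bar\xi_n,\hat\theta_n)^{1/2}T_n.$$
For $\bullet\in\{{\rm C},{\rm TV}\}$, let
$$\mathcal E_\bullet=\max\big\{d_\bullet(T_n,\ \sigma\bar M_n^{-1/2}Z),\ \ d_\bullet(T_n^*,\ Z)\big\}.$$

**Theorem 2.** *Under A1 and A2, for every number of stages, all stage sizes and every adaptation rule,*
$$\mathcal E_{\rm C}\le\frac{CL}{\sqrt n},\qquad\mathcal E_{\rm TV}\le CL\sqrt{\frac\ell n}.\tag{7}$$
*If A3 also holds, then $L\le C$ and*
$$\mathcal E_{\rm TV}\le\frac C{\sqrt n}.\tag{8}$$

A small remainder in the usual expansion of the MLE need not have a small effect in total variation. We therefore follow the estimator itself through the second half of the experiment. Lemma 1 represents it as an Itô process, and Lemma 2 compares such a process with a Gaussian one. Let $k_0$ be the stage containing $t=1/2$.

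**Lemma 1.** *Assume A1 and A2, and let $(T,\beta)$ be either $(T_n,1)$ or $(T_n^*,1/2)$. There is an Itô process $\hat S$ on $[1/2,1]$, with drift $\hat b$ and diffusion matrix $\hat a\asymp\mathbb I$, such that $P(T\ne I_1^{-\beta}\hat S_1)\le C/n$ and*
$$\|\hat S_{1/2}-S_{1/2}\|_4+\|\hat b_t\|_4+\|\hat a_t-m_t\|_4\le Cn^{-1/2},\tag{9}$$
$$\|\hat a_t-\hat a_s\|_2\le C\sqrt{(t-s)/n}\qquad\text{for $s<t$ in the same stage.}\tag{10}$$
*Under A3, moreover,*
$$\|\hat a_t-\hat a_s\|_2\le C\sqrt{(1-t_{k-1})/n}\qquad\text{for $s$ in a stage $k>k_0$ and all $t>s$.}\tag{11}$$

**Proof.** Let $R=1+\Gamma_1+n^{-1}\sum_i\sup_t|W_i(t)|$. Then $\|R\|_q\le C_q$ for all $q$, and $|\nabla^3\mathcal L_t|\le CR$. Write $O_R(x)$ for a quantity bounded by $CR^Cx$. For a small constant $c_0$, let $\tau=\inf\{t:\Gamma_t\ge c_0\sqrt n\}$, with $\inf\emptyset=\infty$. Then $P(\tau\le1)\le Cn^{-2}$. We first work on $\{\tau>1/2\}$, at times $1/2\le t\le\tau\wedge1$.

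*The maximizer.* We have $-\nabla^2\mathcal L_t(\theta)=I_t+F_t(\theta)$, where
$$F_t(\theta)=\tfrac12[\nabla^2D_t(\theta)-\nabla^2D_t(0)]-n^{-1/2}\nabla^2G_t(\theta),\qquad|F_t(\theta)|\le C|\theta|+\Gamma_t/\sqrt n.$$
By (6), all maximizers lie in the ball $|\theta|\le8c_0/\lambda$. For small $c_0$ this ball is interior to $\Theta$, and on it the matrices $-\nabla^2\mathcal L_t(\theta)$, $I_t(\theta)$ and $M(\xi(t),\theta)$ are all $\asymp\mathbb I$. Hence $\vartheta_t$ is unique, continuous in $t$, and solves $\nabla\mathcal L_t(\vartheta_t)=0$. Expanding this equation at zero gives
$$\sqrt n\,I_t\vartheta_t=S_t+O_R(n^{-1/2}).\tag{12}$$

Within a stage, and given the design points used so far, the implicit function theorem makes $\vartheta_t$ locally a $C^2$ function of $(t,W_1(t),\dots,W_n(t))$. It is therefore a semimartingale. Put $J_t=I_t+F_t(\vartheta_t)$ and
$$d\mathcal N_t=n^{-1/2}\sum_i\nabla g_i(\vartheta_t)\,dW_i(t),\qquad\text{so that}\quad d\langle\mathcal N\rangle_t=M(\xi(t),\vartheta_t)\,dt.$$
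Itô's formula applied to the score equation gives
$$J_t\,d\vartheta_t=\frac{d\mathcal N_t}{\sqrt n}-\frac1n\sum_ig_i\nabla g_i\,dw_i+\frac1n\sum_i\nabla^2g_i\,d\langle\vartheta,W_i\rangle+\tfrac12\nabla^3\mathcal L_t[d\langle\vartheta\rangle],$$
with all functions evaluated at $\vartheta_t$. It follows that $d\langle\vartheta,W_i\rangle=n^{-1}J_t^{-1}\nabla g_i\,dw_i$ and $d\langle\vartheta\rangle=O(1/n)\,dt$. Consequently
$$d\vartheta_t=J_t^{-1}\big(n^{-1/2}d\mathcal N_t-m_t\vartheta_t\,dt\big)+O_R(1/n)\,dt.\tag{13}$$

*The process $\hat S$.* Let $\varphi_t(\theta)=\theta$ if $\beta=1$, and $\varphi_t(\theta)=I_t^{-1/2}I_t(\theta)^{1/2}\theta$ if $\beta=1/2$. In both cases $\varphi_t(0)=0$ and $\nabla\varphi_t(0)=\mathbb I$, while $\nabla^2\varphi_t$ and $\partial_t\nabla^2\varphi_t$ are bounded on the ball. In particular $\partial_t\varphi_t(\theta)=O(|\theta|^2)$. Define
$$\hat S_t=\sqrt n\,I_t\varphi_t(\vartheta_t),\qquad\Pi_t=I_t\nabla\varphi_t(\vartheta_t)J_t^{-1}.$$
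Then $T=I_1^{-\beta}\hat S_1$ on $\{\tau>1\}$, and $|\Pi_t-\mathbb I|\le C\Gamma_t/\sqrt n\le Cc_0$. By (13) and Itô's formula,
$$d\hat S_t=\Pi_t\,d\mathcal N_t+\sqrt n(\mathbb I-\Pi_t)m_t\vartheta_t\,dt+O_R(n^{-1/2})\,dt=\Pi_t\,d\mathcal N_t+O_R(n^{-1/2})\,dt.$$

After $\tau$, keep $\vartheta$ and $\Pi$ constant and continue with $d\hat S=\Pi\,d\mathcal N$. On $\{\tau\le1/2\}$ take $\vartheta=0$, $\Pi=\mathbb I$ and $\hat S=S$. In all cases
$$\hat a_t=\Pi_tM(\xi(t),\vartheta_t)\Pi_t^T\asymp\mathbb I.$$
The preceding estimates, with (6) and (12), prove (9).

*Increments.* From (13), $\|\vartheta_t-\vartheta_s\|_4\le C\sqrt{(t-s)/n}$ for all $1/2\le s<t\le1$. Up to $\tau$,
$$\Pi_t-\mathbb I=\tilde F_t(\vartheta_t)\,[I_t+F_t(\vartheta_t)]^{-1},\qquad\tilde F_t=I_t(\nabla\varphi_t-\mathbb I)-F_t.$$
Both $F_t$ and $\tilde F_t$ are $CR$-Lipschitz in $\theta$. At a fixed $\theta$, their time increments are at most
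$$C|\theta|(t-s)+n^{-1/2}|\nabla^2G_t(\theta)-\nabla^2G_s(\theta)|.$$
At the $\mathcal F_s$-measurable point $\theta=\vartheta_s$, this bound, stopped at $\tau$, has $L^2$ norm at most $C\sqrt{(t-s)/n}$. Moreover, $I_t$ is Lipschitz in $t$, and $\tilde F_s(\vartheta_s)$ is both bounded and $O_R(n^{-1/2})$. Hence $\|\Pi_t-\Pi_s\|_2\le C\sqrt{(t-s)/n}$, and
$$\|\hat a_t-\hat a_s\|_2\le C\sqrt{(t-s)/n}+C\Big\|\sup_{\theta\in\Theta}|M(\xi(t),\theta)-M(\xi(s),\theta)|\Big\|_2.$$
Within a stage the last term vanishes, which proves (10).

Finally assume A3, and let $s$ be in stage $k>k_0$. On $\{\tau>1\}$, the estimate used to plan any stage $j\ge k$ is $\vartheta_{t_{j-1}}$. The last term is therefore at most $C\sqrt{(1-t_{k-1})/n}+CP(\tau\le1)^{1/2}$. Since $1-t_{k-1}\ge1/n$, this proves (11). ∎

The quantity $Q$ in the next lemma is related to the entropy bound of Eldan, Mikulincer and Zhai [6, Section 2.2], whose reference law is Gaussian when the comparison coefficients are deterministic. Here the comparison covariance $A_t$ may be revised along the path, and the proof uses a square function estimate of Littlewood–Paley type. Part (b) adapts the self-bounding argument of Bolthausen [2].

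**Lemma 2.** *Let $X$ be an Itô process on $[1/2,1]$ with drift $b$ and diffusion matrix $a\asymp\mathbb I$. Let $A_t\asymp(1-t)\mathbb I$ be adapted and Lipschitz in $t$. Put $\mu_t=\dot A_t+a_t$ and $Y=X_{1/2}+A_{1/2}^{1/2}Z$.*

*(a) We have $d_{\rm TV}(X_1,Y)\le C\sqrt Q$, where*
$$Q=E\int_{1/2}^1\Big(|b_t|^2+\frac{|\mu_t|^2}{1-t}\Big)dt.$$

*(b) If $\|b_t\|_2+\|\mu_t\|_2\le\delta$ for almost all $t$, then $d_{\rm C}(X_1,Y)\le C\delta$.*

**Proof.** Let $f$ be continuous with $|f|\le1$, and let $u=\mathcal P_Af$. As $t\uparrow1$, $u(X_t,A_t)\to f(X_1)$ boundedly. Itô's formula and (3) give
$$|Ef(X_1)-Ef(Y)|\le E\int_{1/2}^1\big(|b_t||\nabla u|+|\mu_t||\nabla^2u|\big)\,dt.\tag{14}$$
Here and below, functions of $(x,A)$ are evaluated at $(X_t,A_t)$.

(a) Define
$$v=\mathcal P_{A/2}f,\qquad V=\mathcal P_{A/2}(v^2),\qquad\Omega=\mathcal P_{A/2}(\nabla v\nabla v^T),\qquad e=\operatorname{tr}\Omega.$$
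We have $\nabla^2V=2\mathcal P_{A/2}(v\nabla^2v)+2\Omega$. Hence
$$\partial_AV=\tfrac14\nabla^2V+\tfrac12\mathcal P_{A/2}(v\nabla^2v)=\tfrac12(\nabla^2V-\Omega),$$
and the drift of $V(X_t,A_t)$ is
$$\tfrac12a_t:\Omega+b_t\cdot\nabla V+\tfrac12\mu_t:(\nabla^2V-\Omega).\tag{15}$$
Now $\nabla u=\mathcal P_{A/2}\nabla v$, $\nabla V=2\mathcal P_{A/2}(v\nabla v)$ and $e\le C/(1-t)$. By the Cauchy–Schwarz inequality and (3),
$$|\nabla u|+|\nabla V|\le C\sqrt e,\qquad|\nabla^2u|+|\nabla^2V|+|\Omega|\le C\sqrt{e/(1-t)}.$$
With $z_t=|b_t|+|\mu_t|/\sqrt{1-t}$, the drift (15) is at least $ce-Cz_t\sqrt e\ge ce/2-Cz_t^2$. Because $0\le V\le1$, integrating up to a time $t<1$ and letting $t\uparrow1$ yields
$$E\int_{1/2}^1e\,dt\le C(1+Q).$$
The right side of (14) is thus at most $CE\int z_t\sqrt e\,dt\le C\sqrt{Q(1+Q)}$. Continuous test functions determine total variation, and the claim is trivial for $Q>1$. This proves (a).

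(b) We may assume $0<\delta\le1/2$. Put $\kappa=d_{\rm C}(X_1,Y)$. For a convex set $B$, let $\varrho(x)=\operatorname{dist}(x,\partial B)$. The standard normal measure of $\{\varrho\le r\}$ is at most $C_pr$, uniformly in $B$ [1, Section 3]. Conditioning on $\mathcal F_{1/2}$ gives $P(\varrho(Y)\le r)\le Cr$. Since $\{\varrho\le r\}$ is a difference of two nested convex sets, $P(\varrho(X_1)\le r)\le Cr+2\kappa$.

Write $s=\sqrt{1-t}$. Given $\mathcal F_t$, the martingale part of $X_1-X_t$ has norm at most $Cs$ with probability at least $1/2$. The drift part exceeds $s$ with unconditional probability at most $s$. Therefore
$$P(\varrho(X_t)\le r)\le2P(\varrho(X_1)\le r+Cs)+2s\le C(r+s+\kappa).\tag{16}$$

Take $f=(1-\operatorname{dist}(\cdot,B)/\delta)_+$. Then
$$|f(x+z)-f(x)|\le\min(1,|z|/\delta)\,\mathbf 1\{\varrho(x)\le\delta+|z|\}.$$
Differentiating the normal density shows that $|\nabla^2u(x,A)|^2\le Cs^{-4}E|f(x+A^{1/2}Z)-f(x)|^2$ for $A\asymp s^2\mathbb I$. Together with (16), this gives
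$$\|\nabla^2u(X_t,A_t)\|_2\le Cs^{-2}\min(1,s/\delta)\sqrt{\kappa+\delta+s}.$$
Also $|\nabla u|\le C/s$. Substituting in (14), with $|dt|=2s\,ds$, we obtain
$$|Ef(X_1)-Ef(Y)|\le C\delta+C\delta\log(1/\delta)\sqrt{\kappa+\delta}.$$

The indicator of $B$ lies between the functions $f$ built from $B$ and from the convex set $\{x:\operatorname{dist}(x,B^c)>\delta\}$. Their expectations at $Y$ differ by at most $C\delta$. Hence
$$\kappa\le C\delta+C\delta\log(1/\delta)\sqrt{\kappa+\delta}\le C\delta+\tfrac12\kappa+C\delta^2\log^2(1/\delta),$$
and so $\kappa\le C\delta$. ∎

**Proof of Theorem 2.** Let $\delta=L/\sqrt n$, and take $(T,\beta)$ and $\hat S$ from Lemma 1. We must compare $T$ with $I_1^{1/2-\beta}Z$.

*Step 1: the second half, on convex sets.* Let $\bar m_t=m_t$ for $t<t_{k_0}$, and $\bar m_t=Em_t$ afterwards. This whole function is $\mathcal F_{1/2}$-measurable, and $\|m_t-\bar m_t\|_4\le\sqrt2\,\delta$ by (4). For $t\ge1/2$, define
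$$H_t=I_t+\int_t^1\bar m_s\,ds,\qquad X_t=H_t^{-\beta}\hat S_t,\qquad\alpha_t=H_{1/2}^{-\beta}\,\bar m_t\,H_{1/2}^{-\beta}.$$
Then $H_t\asymp\mathbb I$, $H_1=I_1$ and $\|\dot H_t\|_4\le C\delta$. Also $P(X_1\ne T)\le C/n$, and $\|\hat S_t\|_4\le C$ by (9).

The process $X$ has drift $b_t=H_t^{-\beta}\hat b_t+(\frac d{dt}H_t^{-\beta})\hat S_t$ and diffusion matrix $a_t=H_t^{-\beta}\hat a_tH_t^{-\beta}\asymp\mathbb I$. Thus
$$\|b_t\|_2+\|a_t-\alpha_t\|_2\le C\delta,\qquad\|a_t-a_s\|_2\le C\|\hat a_t-\hat a_s\|_2+C\delta|t-s|.\tag{17}$$
Lemma 2(b), with $A_t=\int_t^1\alpha_s\,ds$, gives
$$d_{\rm C}(X_1,Y)\le C\delta,\qquad\text{where}\quad Y=X_{1/2}+\Big(\int_{1/2}^1\alpha_s\,ds\Big)^{1/2}Z.\tag{18}$$

*Step 2: the second half, in total variation.* We construct another $A_t$ with the same initial value. Divide $[1/2,1)$ into finitely many blocks. On a block $[r,r')$, let $\alpha^\flat$ be the average of $\alpha$, and put
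$$\bar a_t=\frac{r'-t}{r'-r}\,\alpha^\flat+(r'-t)\int_r^t\frac{a_s\,ds}{(r'-s)^2},\qquad A_t=(r'-t)\bar a_t+\int_{r'}^1\alpha_s\,ds.$$
The weights defining $\bar a_t$ sum to one, so $A_t\asymp(1-t)\mathbb I$. At both ends of the block, $A_t=\int_t^1\alpha_s\,ds$. Hence $A$ is continuous and $Y$ is unchanged. Differentiation gives $\mu_t=2(a_t-\bar a_t)$, so $A$ is Lipschitz.

Using Jensen's inequality and $(r'-t)/(1-t)\le(r'-r)/(1-r)$, we get
$$\int_r^{r'}\frac{E|\mu_t|^2}{1-t}\,dt\le4\,\frac{r'-r}{1-r}\Bigg[\sup_{r\le t<r'}E|a_t-\alpha^\flat|^2+\iint_{r<s<t<r'}\frac{E|a_t-a_s|^2}{(r'-s)^2}\,ds\,dt\Bigg].\tag{19}$$

First take as blocks the stages, intersected with $[1/2,1)$. On each of them $\alpha$ is constant, and the bracket is at most $C\delta^2$ by (10) and (17). The factors $(r'-r)/(1-r)$ sum to at most $\ell$. Lemma 2(a) gives
$$d_{\rm TV}(X_1,Y)\le C\delta\sqrt\ell.\tag{20}$$

Now assume A3, and let $M_*=M(\zeta(\theta^\circ),\theta^\circ)$. Theorem 1, applied to the first $k-1$ stages, gives
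$$\|M_k-M_*\|_4\le CN_{k-1}^{-1/2}\qquad(k\ge2).\tag{21}$$
Hence $L\le C$. This time use only the blocks $[1/2,t_{k_0})$ and, if it is non-empty, $[t_{k_0},1)$. The first contributes at most $C/n$, as before.

On the second block, (17) and (21) bound the supremum in (19) by $C/n$. Pairs $s<t$ in the same stage contribute at most $C/n$ to the double integral. By (11) and (17), the remaining pairs contribute at most
$$\frac Cn\sum_{k_0<k<K}(1-t_{k-1})\int_{t_{k-1}}^{t_k}\frac{1-t_k}{(1-s)^2}\,ds=\frac Cn\sum_{k_0<k<K}(t_k-t_{k-1})\le\frac Cn.$$
Thus, under A3,
$$d_{\rm TV}(X_1,Y)\le Cn^{-1/2}.\tag{22}$$

*Step 3: the first half.* In view of (18), (20) and (22), it remains to show that
$$d_{\rm TV}(Y,\ I_1^{1/2-\beta}Z)\le C\delta.\tag{23}$$
Fix a Borel function $f$ with $|f|\le1$, let $u=\mathcal P_Af$, and define
$$\psi(H,S,I)=u\big(H^{-\beta}S,\ H^{-\beta}(H-I)H^{-\beta}\big)-u(0,H^{1-2\beta}).$$
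By (3), (9) and $\|H_{1/2}-I_1\|_1\le C\delta$,
$$Ef(Y)-Ef(I_1^{1/2-\beta}Z)=E\psi(H_{1/2},S_{1/2},I_{1/2})+O(\delta).$$

Suppose that $I\succeq0$, $H\asymp\mathbb I$ and $H-I\asymp\mathbb I$. Write
$$\psi(H,S,I)=\int_0^1\frac d{dr}\,u\big(rH^{-\beta}S,\ H^{-\beta}(H-rI)H^{-\beta}\big)\,dr.$$
Differentiating in $H$ and using (3) gives
$$|\partial_H\psi|\le C(1+|S|)(|S|+|I|).\tag{24}$$

We now replace one stage at a time, as in Lindeberg's method. Let
$$H^{(k)}=I_{t_k}+\sum_{j>k}\frac{n_j}nEM_j.$$
This matrix is $\mathcal F_{t_{k-1}}$-measurable, $H^{(k_0)}=H_{1/2}$, and $H^{(k)}-H^{(k-1)}=(n_k/n)(M_k-EM_k)$. For $t\le t_k\wedge\frac12$ we have $H^{(k)}-I_t\succeq\lambda\mathbb I/2$.

Since $S$ has conditionally normal increments within a stage, $\psi(H^{(k)},S_t,I_t)$ is a martingale on $[t_{k-1},t_k\wedge\frac12]$. For $k=1$ it starts at zero. Its expectation can therefore change only when $H^{(k-1)}$ is replaced by $H^{(k)}$ at time $t_{k-1}$. By (24), $\|S_t\|_4\le C\sqrt t$ and $|I_t|\le Ct$,
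$$|E\psi(H_{1/2},S_{1/2},I_{1/2})|\le C\sum_{k=2}^{k_0}\frac{n_k}n\,\|M_k-EM_k\|_2\sqrt{\frac{N_{k-1}}n}\le C\delta.$$
This proves (23) and the theorem. ∎

In particular, Wald ellipsoids based on $T_n^*$ have coverage error at most $CL/\sqrt n$. For two stages we obtain the following form of (1).

**Corollary 1.** *Let $K=2$ and assume A1 and A2. For every adaptation rule,*
$$d_{\rm TV}\big(T_n,\ \sigma M(\xi_2,\theta^\circ)^{-1/2}Z\big)\le C\sqrt{n_1/n}.$$

**Proof.** Here $\ell\le2$, $L\le C\sqrt{n_1}$ and $|\bar M_n-M_2|\le Cn_1/n$. Apply (7) and (3). ∎

**Remark.** The uniformity in A2 is not needed for convergence alone. Let $n_1$ be fixed and let $\xi_2$ be a rounding of $\xi_2^*$, as in [7]. Assume A1, and suppose that almost surely $\xi_2^*$ identifies $\theta^\circ$ and has non-singular information there. By compactness, (5) holds for all large $n$ with a random positive constant. Fix $\lambda>0$ and, when (5) fails, substitute a fixed design that satisfies it. The upper limit of the probability of this substitution tends to zero with $\lambda$. Corollary 1 therefore implies (1), with convergence in total variation.

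The next result describes the loss from replacing the mixture by a single normal law. Let $v_n=E|\bar M_n-E\bar M_n|^2$.

**Corollary 2.** *Under A1 and A2,*
$$d_{\rm TV}\big(T_n,\ N(0,\sigma^2E[\bar M_n^{-1}])\big)\le Cv_n+\mathcal E_{\rm TV},\qquad\inf_\Sigma d_{\rm C}\big(T_n,\ N(0,\Sigma)\big)\ge cv_n-\mathcal E_{\rm C}.$$
*Under A3, $v_n\le C/n_1$ if $K=2$, and $v_n\le C/n$ if $n_k\le N_{k-1}$ for all $k\ge2$.*

**Proof.** Inversion is bi-Lipschitz on matrices $\asymp\mathbb I$. Hence $E|\bar M_n^{-1}-E[\bar M_n^{-1}]|^2$ lies between $cv_n$ and $Cv_n$. Expand $u(0,A)$ about $A=E[\bar M_n^{-1}]$. The linear term has mean zero, and (3) gives the upper bound.

For the lower bound, choose a unit vector $w$ such that $\nu=w^T\bar M_n^{-1}w$ has variance at least $cv_n$. One of the coordinate vectors or their normalized pairwise sums will do. Put
$$\chi=w^T\bar M_n^{-1/2}Z,\qquad h=(1+\nu)^{-1/2},\qquad\gamma(h)=h(2-h^2)^{-1/2}.$$
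Then $E\exp(-\chi^2/2)=Eh$ and $E\exp(-\chi^2)=E\gamma(h)$. Since $\gamma''\ge c$ on an interval containing the range of $h$,
$$E\exp(-\chi^2)-\gamma\big(E\exp(-\chi^2/2)\big)\ge c\operatorname{Var}h\ge cv_n.$$
The left side vanishes if $\chi$ is replaced by any centred normal variable. The functions $x\mapsto\exp(-r(w^Tx)^2)$ have convex superlevel sets, and $\gamma$ is $2$-Lipschitz on $[0,1]$. Therefore $3d_{\rm C}(\bar M_n^{-1/2}Z,N(0,\Sigma))\ge cv_n$ for every $\Sigma$.

Finally, (21) gives $\sqrt{v_n}\le Cn^{-1}\sum_{k\ge2}n_kN_{k-1}^{-1/2}$. Together with $\sum_kn_kN_k^{-1/2}\le2\sqrt n$, this proves the last two assertions. ∎

## 5 Examples: a dose-response model and lower bounds

### 5.1 Adaptive D-optimal designs under the Emax model

Let
$$\eta(x,\theta)=\theta_0+\theta_1\frac x{x+\theta_2},\qquad x\in[a,b],\quad0\le a<b.$$
Let $\Theta$ be a compact box on which $\theta_1,\theta_2>0$, with $\theta^\circ$ in its interior. The locally D-optimal design $\zeta(\theta)$ gives equal weights to $a$, $b$ and
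$$x^*(\theta_2)=\frac{2ab+(a+b)\theta_2}{a+b+2\theta_2};$$
see [5]. Suppose that every $n_k$ is a multiple of three. The first stage uses $\zeta$ at a guessed value in $\Theta$, and each later stage uses $\zeta$ at the current MLE.

**Proposition 1.** *For this experiment, $\mathcal E_{\rm TV}\le Cn^{-1/2}$, whatever the number and sizes of the stages. There is a constant $n_0$ such that, if $K=2$ and $n_0\le n_1\le n/2$, then for either distance*
$$\frac c{n_1}-\frac C{\sqrt n}\ \le\ \inf_\Sigma d_\bullet\big(T_n,N(0,\Sigma)\big)\ \le\ \frac C{n_1}+\frac C{\sqrt n}.$$

**Proof.** Assumption A1 is clear. The middle point $x$ stays in a compact subset of $(a,b)$, and
$$\frac{\eta(x,\theta)-\eta(a,\theta)}{\eta(b,\theta)-\eta(a,\theta)}=\frac{(x-a)(b+\theta_2)}{(b-a)(x+\theta_2)}.$$
The denominator on the left and the $\theta_2$-derivative of the right side are bounded away from zero. Thus $\theta_2$, and then $\theta_1$ and $\theta_0$, are uniformly Lipschitz functions of the three means. This proves (5) for all stages. Since $x^*$ is smooth and there is no rounding, A3 holds, and (8) gives the first assertion.

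By Corollary 2, it remains to show that $v_n\ge c/n_1$. The $(0,1)$ entry of $M_2$ is $\int x/(x+\theta_2^\circ)\,d\xi_2$. Since $dx^*/d\theta_2=(b-a)^2/(a+b+2\theta_2)^2$, this entry is a function of the interim estimate $\hat\theta_{n_1,2}$ with derivative at least $c$. As $n_2\ge n/2$, it follows that $v_n\ge c\operatorname{Var}\hat\theta_{n_1,2}$.

By Theorem 2 with one stage, $\sqrt{n_1}(\hat\theta_{n_1,2}-\theta_2^\circ)$ is within $Cn_1^{-1/2}$ of a fixed non-degenerate normal law in total variation. Its variance is therefore at least $c$ for $n_1\ge n_0$. ∎

So, in this range, the mixture has an error of smaller order than every centred normal law when $n_1=o(\sqrt n)$. A normal law achieves the rate $n^{-1/2}$ exactly when $n_1$ is at least of order $\sqrt n$. The choice $n_k=3$ for all $k$ is the algorithm of [8], for which Corollary 2 gives asymptotic normality at rate $n^{-1/2}$ in total variation.

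### 5.2 Sharpness of the rates

The lower bounds already occur in a linear model, where the source of the error is adaptation. Take $\eta(x,\theta)=\theta x$, $\mathcal X=[1/2,2]$, $\Theta=[-1,1]$, $\theta^\circ=0$ and $\sigma=1$. Stage $k$ uses the single point $\sqrt{M_k}$, with $M_1=1$ and $M_k\in[1/2,3/2]$. Then A1 and A2 hold with fixed constants, and $\hat\theta_n$ is $S_1/(\sqrt n\,I_1)$ truncated to $[-1,1]$.

**Proposition 2.** *In this model there are absolute constants $c>0$ and $K_0$ with the following properties.*

*(a) Let $K=2$, $n_1\le n/2$ and $1\le\rho\le\sqrt{n_1}$. There is a rule with $L\le2\rho$, satisfying A3 with $\Lambda=\rho/2$, for which both distances defining $\mathcal E_{\rm C}$ are at least $c\rho/\sqrt n$.*

*(b) Let $K\ge K_0$, let $n$ be a multiple of $4^{K-1}$, and let $1\le\rho\le\sqrt n/K^2$. There is a $K$-stage experiment with $L\le3\rho$ for which both distances defining $\mathcal E_{\rm TV}$ are at least $c\rho\sqrt{K/n}$.*

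**Proof.** Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

(a) Take $M_2=1+\frac12\max\{-1,\min(1,\rho\hat\theta_{n_1})\}$. The assertions about $L$ and A3 are immediate. Write $S_{t_1}=\sqrt{t_1}\,U$ with $U\sim N(0,1)$, and let $\omega=\frac12\min(1,\rho|U|/\sqrt{n_1})$. By the symmetry of $U$,
$$\frac12-P(\hat\theta_n>0)=\frac12E\Bigg[\Phi\Bigg(\frac{\sqrt{t_1}\,|U|}{\sqrt{(1-t_1)(1-\omega)}}\Bigg)-\Phi\Bigg(\frac{\sqrt{t_1}\,|U|}{\sqrt{(1-t_1)(1+\omega)}}\Bigg)\Bigg].$$
The bracket is non-negative. On $\{1\le|U|\le2\}$ it is at least $c\sqrt{t_1}\,\omega\ge c\rho/\sqrt n$. Both approximating laws give probability $1/2$ to $(0,\infty)$, which proves (a).

(b) We let each stage add an oscillation of a new frequency to the final density. Put $\delta=\rho/\sqrt n$ and $s_k=2^{-k}$, and take $t_k=1-s_k^2$ for $k<K$. Then $\Delta_k=t_{k+1}-t_k$ lies between $\frac34s_k^2$ and $s_k^2$. Let $h_k=I_{t_k}+1-t_k$.

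We first fix $\beta\in\{1,1/2\}$ and treat the corresponding statistic $T$. Define
$$Y_k=h_k^{-\beta}S_{t_k},\qquad M_{k+1}=1+\delta\cos\frac{Y_k}{s_kt_k}\quad(1\le k<K).\tag{25}$$
Then $L\le1+2\rho$, $h_k=1+O(\delta)$ and $h_{k+1}-h_k=O(\delta s_k^2)$. Also $T=Y_K$ outside an event of probability $O(1/n)$.

For $|f|\le1$ and $1\le j\le k\le K$, let $\pi_{j,k}=u\big(Y_j,\ h_j^{-2\beta}(t_k-t_j)\big)$, with $u(\cdot,0)=f$. Then $\pi_{k,k}=f(Y_k)$ and $E\pi_{1,k}=Ef(\sqrt{t_k}Z)$. For $j<k$,
$$E[\pi_{j+1,k}\mid\mathcal F_{t_j}]=u\Big((h_j/h_{j+1})^\beta Y_j,\ \ h_{j+1}^{-2\beta}\big[t_k-t_j+\Delta_j(M_{j+1}-1)\big]\Big).$$
Since $t_k-t_j$ is of order $s_j^2$, Taylor's formula and (3) give
$$E[\pi_{j+1,k}\mid\mathcal F_{t_j}]-\pi_{j,k}=\Delta_j(M_{j+1}-1)\,\partial_Au(Y_j,t_k-t_j)+O\big(\delta^2+\delta s_j(1+|Y_j|)\big).\tag{26}$$
The main term is uniformly $O(\delta)$, and $E|Y_j|\le C$. Summing over $j$ shows that $d_{\rm TV}(Y_k,\sqrt{t_k}Z)\le C\delta K$ for every $k$.

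Now sum (26) with $k=K$, replacing the law of $Y_j$ by $N(0,t_j)$ in each main term. Each replacement costs $O(\delta^2K)$. For a standard Brownian motion $B$,
$$E\Big[\cos\frac{B_{t_j}}{s_jt_j}\ \Big|\ B_1=z\Big]=\exp\Big(-\frac1{2t_j}\Big)\cos(2^jz).$$
Using $\partial_Au=\frac12u''$, we obtain, uniformly in $f$,
$$Ef(Y_K)-Ef(Z)=\delta\int f\sum_{j=1}^{K-1}q_j\,dz+O(\delta+\delta^2K^2),\qquad q_j(z)=\frac{\Delta_j}2\exp\Big(-\frac1{2t_j}\Big)\big[\phi(z)\cos(2^jz)\big]''.\tag{27}$$
Here $q_j=-\kappa_j\phi(z)\cos(2^jz)+r_j(z)$, where $c\le\kappa_j\le C$ and $\int|r_j|\le Cs_j$. The inequality for lacunary series [17, Chapter V, §8] states that, for real coefficients $\kappa_j$,
$$\int_0^{2\pi}\Big|\sum_j\kappa_j\cos(2^jz)\Big|\,dz\ge c\Big(\sum_j\kappa_j^2\Big)^{1/2}.$$
Take $f=\operatorname{sign}\sum_jq_j$. Since $\delta K^2\le1$, (27) gives $d_{\rm TV}(T,Z)\ge\delta(c\sqrt K-C)$. Moreover $d_{\rm TV}(I_1^{-1/2}Z,Z)\le C\delta$. This proves the lower bound for the chosen statistic.

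To obtain one experiment that serves both statistics, set $M_{k+1}=1$ for $1\le k<k_1$, where $k_1=\lceil\frac34K\rceil$, and use (25) with $\beta=1$ for $k\ge k_1$. Now $h_k-1=O(\delta4^{-k_1})$. Replacing $\beta=1$ by $\beta=1/2$ in the cosine would therefore change $M_{k+1}$ by at most
$$C\delta^2\,2^K4^{-k_1}|S_{t_k}|\le C\delta^2|S_{t_k}|.$$
This adds only $O(\delta^2)$ to the expectation of (26). Hence (27) holds for both values of $\beta$, with the sum restricted to $k_1\le j<K$. That sum has at least $K/5$ terms for large $K$, and the same argument proves (b). ∎

Taking $\rho=1$ in (a) shows that (8) is sharp. Taking $\rho=\sqrt{n_1}$ shows that Corollary 1 is sharp: in this model, with $n_1\le n/2$, the mixture approximation is valid for all rules if and only if $n_1/n\to0$. Since $\ell\le K$, part (b) shows that the factor $\sqrt\ell$ in (7) is necessary. With $\rho=1$ and $n=4^{K-1}$, the error is of order $\sqrt{(\log n)/n}$ in total variation, although it is $O(n^{-1/2})$ on convex sets.

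## 6 Conclusions

The normal mixture of [7], formed with the pooled information, approximates the law of the MLE well beyond the case of one fixed pilot. Under a Lipschitz plug-in rule its total variation error is $O(n^{-1/2})$, however the sample is divided into stages. Under a general rule the error on convex sets is controlled by the fluctuation $L$ of the designs, and total variation carries the further factor $\sqrt\ell$. These orders are attained in the ranges given in Proposition 2.

The results assume Gaussian errors and non-random stage sizes, and the studentized statistic uses a known $\sigma$. They also require each adaptive stage to identify the parameter. Designs that add one point at a time when $p\ge2$, such as the adaptive Wynn algorithm, are therefore not covered.

## References

[1] R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

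[2] E. Bolthausen. Exact convergence rates in some martingale central limit theorems. *Ann. Probab.*, 10, 1982.

[3] D. S. Coad and M. B. Woodroofe. Corrected confidence intervals for adaptive nonlinear regression models. *J. Statist. Plann. Inference*, 130, 2005.

[4] H. Dette, B. Bornkamp, and F. Bretz. On the efficiency of two-stage response-adaptive designs. *Stat. Med.*, 32, 2013.

[5] H. Dette, C. Kiss, M. Bevanda, and F. Bretz. Optimal designs for the Emax, log-linear and exponential models. *Biometrika*, 97, 2010.

[6] R. Eldan, D. Mikulincer, and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 48, 2020. arXiv:1806.09087.

[7] N. Flournoy, C. May, and C. Tommasi. The effects of adaptation on maximum likelihood inference for nonlinear models with normal errors. *J. Statist. Plann. Inference*, 214, 2021. arXiv:1812.03970.

[8] F. Freise, N. Gaffke, and R. Schwabe. A $p$-step-ahead sequential adaptive algorithm for D-optimal nonlinear regression design. arXiv:2307.02086, 2023.

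[9] A. Lane and N. Flournoy. Two-stage adaptive optimal design with fixed first-stage sample size. *J. Probab. Stat.*, Article 436239, 2012.

[10] A. Lane, P. Yao, and N. Flournoy. Information in a two-stage adaptive optimal design. *J. Statist. Plann. Inference*, 144, 2014.

[11] Z. Lin, N. Flournoy, and W. F. Rosenberger. Random norming aids analysis of non-linear regression models with sequential informative dose selection. arXiv:1905.09722, 2019.

[12] J.-C. Mourrat. On the rate of convergence in the martingale central limit theorem. *Bernoulli*, 19, 2013. arXiv:1103.5050.

[13] Z. Niu and Z. Ren. Assumption-lean weak limits and tests for two-stage adaptive experiments. arXiv:2505.10747, 2025.

[14] Y. Park and N. Yoshida. Asymptotic expansion for batched bandits. arXiv:2304.04170, 2023.

[15] L. Pronzato and A. Pázman. *Design of Experiments in Nonlinear Models*. Springer, 2013.

[16] M. Woodroofe. Very weak expansions for sequentially designed experiments: linear models. *Ann. Statist.*, 17, 1989.

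[17] A. Zygmund. *Trigonometric Series*, Vol. I, 2nd edition. Cambridge University Press, 1959.
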